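\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cphi}{\bar C_\phi}
\newcommand{\Cpsi}{\bar C_\psi}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Regret Analysis of Online Pandora's Box\\ for Contextual LLM Cascading}
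\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belloni, Chen and Wei model Large Language Model (LLM) cascading as an online contextual Pandora's Box problem. With $A$ boxes, $m$ index features and $d$ reward features, they prove that their Double Optimistic Weitzman policy has regret $\tO([d+A(m+\sqrt{md})]\sqrt T)$ over $T$ periods. We give a short, self-contained proof of this theorem, including its choice of regularization parameters, under the same assumptions.

The main observation is that the curvature of the index estimator is supplied by a set of samples that does not depend on the parameter. The randomness of this set can then be handled as ordinary regression noise. We also replace the tail bound on the smallest eigenvalue of the reward design by an induction on its expected inverse. The proof needs no covering, peeling, Freedman inequality or matrix Chernoff bound. Its tools are the Sherman--Morrison formula, Hoeffding's lemma and Markov's inequality.
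\end{abstract}

\section{Introduction}\label{sec:intro}
A firm with access to several LLM APIs can serve a request by calling them one at a time and stopping when an answer looks good enough \citep{frugal}. Every call costs money, and only one answer is used. When all distributions are known, this is the search problem solved by \citet{weitzman}. Each API has a reservation index, and the firm calls APIs in decreasing order of index until the best answer in hand beats every index that remains.

\citet{bcw}, henceforth BCW, study the case in which both the indices and the value of an answer must be learned from a stream of requests. They model both as generalized linear functions and run Weitzman's rule on upper confidence bounds. Their main result (their Theorem~2) bounds the regret of this Double Optimistic Weitzman (DOW) policy by $\tO([d+A(m+\sqrt{md})]\sqrt T)$.

Two features separate this problem from a generalized linear bandit. An index is never observed, even with noise. It solves a moment equation whose sample version can be flat in the parameter. In addition, the reward model is trained on deployed outputs but evaluated on all queried outputs. BCW treat the first difficulty with a localized empirical-process analysis and the second with matrix concentration. We show that both can be treated with the formula for a rank-one update of an inverse matrix.

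\subsection{Our Contributions}
We simplify the proof in three places. First, we remove the empirical process. BCW lower bound the curvature of a population loss and transfer the bound to the estimator through a net. They then control the fluctuation of the loss by Freedman's inequality, dyadic peeling and a second net, and repeat the comparison of losses with estimated rewards. We use only the first-order condition of the estimator. An output whose value exceeds every feasible index makes the sample moment strongly monotone at all parameters simultaneously. The centered indicator of this event, multiplied by the feature vector, is a bounded martingale difference. It is therefore controlled by the same self-normalized inequality that controls the reward noise. One calculation (Proposition~\ref{prop:index}) covers known and estimated rewards.

Second, we remove matrix concentration. The theorem concerns expected regret, and the conditioning of the reward design affects the width of the confidence intervals but not their validity. A first-moment bound on the inverse design is thus enough, and it follows by induction on time (Lemma~\ref{lem:inverse}). It also makes a potential argument for the reward term of the regret unnecessary.

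Third, we remove the optimization over the regularization parameters. Our bound has the same order on a wide range of these parameters, and the values recommended by BCW lie in that range by inspection.

The complete proof is in Appendices~\ref{app:decomp}--\ref{app:regret}. It invokes no result of BCW or of the bandit literature.

\subsection{Related Literature}
Our argument draws on work in sequential search, self-normalized processes and random design matrices.

First, the model, the policy, the estimators and the theorem are due to BCW, whose proof is the only earlier one we know. We keep their regret decomposition (Lemma~\ref{lem:decomp}), which rests on the capped-value argument of \citet{kww}. We also keep their union bound in the first step of Lemma~\ref{lem:inverse}. Parametric reservation indices were introduced earlier by \citet{atsidakou}, who obtain $\tO(T^{5/6})$ regret without a curvature condition. \citet{liu} obtain $\tO(\sqrt T)$ regret when the context shifts a fixed noise distribution.

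Second, for scalar noise, Lemma~\ref{lem:sn} is a fixed-time, bounded-noise case of the inequality of \citet{aps}. We prove it with the least-squares recursion of \citet{laiwei} and \citet{dhk}, which works unchanged for vector noise. \citet{cqrz} give a related derivation of self-normalized bounds from online regression, and \citet{cg} and \citet{oliveira} give inequalities for vector-valued observations. We do not claim Lemma~\ref{lem:sn} as new. Our contribution is its use on the curvature term. The analysis of the reward estimator (Lemma~\ref{lem:reward}) is that of \citet{filippi}. Bounding curvature from below by an indicator is in the spirit of the small-ball method of \citet{mendelson}.

Finally, the growth of an adaptively collected design is usually proved with the matrix Chernoff bound of \citet{tropp}, as in \citet{bbk} and BCW. Tracking an inverse through rank-one updates is the idea behind \citet{bss} and \citet{sv}. Lemma~\ref{lem:inverse} is an elementary relative of their arguments that needs no moving barrier.

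\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\|v\|_M=\sqrt{v^\top Mv}$. The symbol $\preceq$ is the semidefinite order, $I$ is an identity matrix, and $\one\{\cdot\}$ is an indicator. The relation $\asymp$ is equality up to universal constant factors. The notation $\tO$ hides the constants in Assumptions~\ref{as:index}--\ref{as:noise} and factors that are polylogarithmic in $T$, $A$, $1+1/\eta_0$ and $1+1/\eta_1$, where $\eta_0,\eta_1>0$ are the regularization parameters. Throughout, $T\ge2$ and, as in BCW, the confidence level is $\delta=T^{-1/2}$.

\section{Model}\label{sec:model}
There are $A$ boxes, and $\cF_{t-1}$ is the history before period $t$. In period $t\in[T]$ the decision-maker (DM) sees a context $x_t$, drawn independently of $\cF_{t-1}$. The contexts need not be identically distributed. Given $(\cF_{t-1},x_t)$, the outputs $\omega_{at}\sim p_a(\cdot\mid x_t)$, $a\in[A]$, are independent. Querying box $a$ reveals $\omega_{at}$ and its cost $c_{at}=c_a(x_t,\omega_{at})\in(0,1)$. The DM sequentially queries a nonempty set $\cA_t$ of boxes, deploys the output of one box $a_t\in\cA_t$, and observes a reward $r_t$. In an initial period $0$, all boxes are queried and nothing is deployed.

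The feature maps $\phi,\psi$ and the links $G,\Lambda$ are known. Write
\[
\phi_{at}=\phi(x_t,\omega_{at})\in\R^d,\qquad \phi_t=\phi_{a_tt},\qquad \psi_t=\psi(x_t)\in\R^m,\qquad \E_t=\E[\,\cdot\mid\cF_{t-1},x_t].
\]
The expected reward of an output and the reservation index of a box are
\[
y_{at}=G(\theta_*^\top\phi_{at}),\qquad \sigma_{at}=\Lambda(\rho_a^\top\psi_t),
\]
with $\theta_*$ and $\rho_a$ unknown. That $\sigma_{at}$ is the reservation index means
\begin{equation}\label{eq:index}
\E_t\big[(y_{at}-\sigma_{at})^+\big]=\E_t[c_{at}].
\end{equation}

\subsection{DM's Problem and Regret}
The utility of a policy in period $t$ is $\E_t[y_{a_tt}-\sum_{a\in\cA_t}c_{at}]$. Let $\Delta_t$ be the utility of the best non-anticipating policy that knows all primitives, minus that of DOW. Then $\Delta_t\le 1+A$, and the regret is $R_T=\E\sum_{t=1}^T\Delta_t$.

Given the history and the context, whether a non-anticipating policy queries box $a$ depends only on the outputs of the other boxes and on its own randomization. Therefore
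\begin{equation}\label{eq:indep}
\one\{a\in\cA_t\}\text{ and }\omega_{at}\text{ are independent given }(\cF_{t-1},x_t).
\end{equation}
The model also makes $(x_t,\omega_{at})$, and hence $\phi_{at}$, independent of $\cF_{t-1}$.

\section{Policy and Algorithm}\label{sec:policy}
In period $t$, DOW uses the history and the context to form indices $\tilde\sigma_{at}$ and a rule that assigns a score $\tilde y_{at}$ to each output $\omega_{at}$. These are specified in \eqref{eq:sigmatilde} and \eqref{eq:ytilde} below. It queries boxes in decreasing order of $\tilde\sigma_{at}$. It stops once the best score seen is at least the next index, or no box remains, and it deploys an output with the best score.

\subsection{Optimism and Regret Decomposition}
The next lemma is Theorem~1 of BCW. We include a proof in Appendix~\ref{app:decomp}.

\begin{lemma}[Regret under optimism]\label{lem:decomp}
Let $\cE\in\cF_{t-1}$ be an event on which $\tilde y_{at}\ge y_{at}$ and $\tilde\sigma_{at}\ge\sigma_{at}$ for all $a$. Then, on $\cE$,
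\[
\Delta_t\le\E_t\Big[\tilde y_{a_tt}-y_{a_tt}+\sum_{a\in\cA_t}(\tilde\sigma_{at}-\sigma_{at})\Big].
\]
\end{lemma}

We apply the lemma with a separate event in each period. For this reason, none of our confidence bounds has to be uniform in time.

\section{Results under Given Reward Estimates}\label{sec:given}
We first analyze the index estimator when it is supplied with arbitrary estimates of past rewards. Assumptions~\ref{as:index}--\ref{as:anti} here and in the next section are those of BCW, with a few unused clauses omitted.

\begin{assumption}[Index regularity]\label{as:index}
The link $\Lambda:\R\to[-1,1]$ is increasing, continuously differentiable and $L$-Lipschitz. Each $\rho_a$ lies in a compact convex set $\cB\subset\R^m$ of diameter at most $d_\cB$. For all $x$ and $\rho\in\cB$, $\|\psi(x)\|_2\le\Cpsi$ and $\Lambda'(\rho^\top\psi(x))\ge\mu_1>0$.
\end{assumption}

\begin{assumption}[Mass above the index]\label{as:mass}
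There are $\bar\iota,\kappa>0$ such that $|\rho^\top\psi(x)|\le\bar\iota$ for all $x$ and $\rho\in\cB$, and $\Prob_{\omega\sim p_a(\cdot\mid x)}\big(G(\theta_*^\top\phi(x,\omega))>\Lambda(u)\big)\ge\kappa$ for all $a$, $x$ and $|u|\le\bar\iota$.
\end{assumption}

\subsection{Index Estimation}
Let $\cS_{at}=\{0\le s<t:a\in\cA_s\}$ and $V_{at}=\eta_1I+\sum_{s\in\cS_{at}}\psi_s\psi_s^\top$. Nothing below changes if period $0$ is left out of $\cS_{at}$. Given reward estimates $\hat y_{as}$ and a radius $B_{at}$, DOW sets
\begin{align}
\hat\rho_{at}&\in\argmin_{\rho\in\cB}\sum_{s\in\cS_{at}}\int_0^{\rho^\top\psi_s}\big[c_{as}-(\hat y_{as}-\Lambda(u))^+\big]\,du,\label{eq:rhohat}\\
\tilde\sigma_{at}&=\Lambda\big(\hat\rho_{at}^\top\psi_t+B_{at}\|\psi_t\|_{V_{at}^{-1}}\big).\label{eq:sigmatilde}
\end{align}

\subsection{Confidence Bound for the Indices}
The following lemma is the only concentration inequality in the paper.

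\begin{lemma}[Self-normalized bound with vector noise]\label{lem:sn}
Let $v_1,\dots,v_n\in\R^k$ have norm at most $C$, and let $\eta>0$. Put $V_s=\eta I+\sum_{i\le s}v_iv_i^\top$, $w_s=\|v_s\|^2_{V_{s-1}^{-1}}$ and $\ell=k\log(1+nC^2/\eta)$.
\begin{itemize}
\item[(i)] $\sum_{s\le n}w_s/(1+w_s)\le\ell$.
\item[(ii)] Let $(\cH_s)$ be a filtration with $v_s$ measurable for $\cH_s$. Let $\epsilon_s\in\R^j$ be $\cH_{s+1}$-measurable, with $\E[\epsilon_s\mid\cH_s]=0$ and $\|\epsilon_s\|_2\le\gamma$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\Big|\sum_{s\le n}(h^\top v_s)(\epsilon_s^\top h')\Big|\le\gamma\sqrt{\ell+2\log(1/\delta')}\;\|h\|_{V_n}\|h'\|_2\qquad\text{for all }h\in\R^k,\ h'\in\R^j.
\]
\end{itemize}
\end{lemma}

The bound does not depend on the noise dimension $j$. We will take $\epsilon_s$ proportional to $v_s$ and $h'=h$, so that the left side becomes a quadratic form in $h$ with random weights. Define
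\[
\Gamma=\sqrt{m\log\big(1+(T+1)\Cpsi^2/\eta_1\big)+2\log(3A/\delta)},\qquad
b_0=\sqrt{\eta_1}\,d_\cB+\frac{(2+\mu_1\Cpsi d_\cB)\,\Gamma}{\kappa\mu_1}.
\]

\begin{proposition}[Index confidence bound]\label{prop:index}
Suppose Assumptions~\ref{as:index} and~\ref{as:mass} hold, and fix $t\in[T]$. With probability at least $1-2\delta/3$, for every $a\in[A]$ and every choice of real numbers $\hat y_{as}$,
\[
\|\hat\rho_{at}-\rho_a\|_{V_{at}}\le b_0+\frac1{\kappa\mu_1}\Big(\sum_{s\in\cS_{at}}(\hat y_{as}-y_{as})^2\Big)^{1/2}.
\]
\end{proposition}

The underlying event does not involve the $\hat y_{as}$, so these may depend on the data in any way. Both results are proved in Appendix~\ref{app:index}.

\subsection{Regret under Known Reward Function}
Since $w_s\le C^2/\eta$, Lemma~\ref{lem:sn}(i) and the Cauchy--Schwarz inequality give, for every box and every sample path,
\begin{equation}\label{eq:potential}
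\sum_{t=1}^T\one\{a\in\cA_t\}\|\psi_t\|_{V_{at}^{-1}}\le\Gamma\sqrt{(1+\Cpsi^2/\eta_1)\,T}.
\end{equation}
If rewards are known, take $\hat y=\tilde y=y$, $B_{at}=b_0$ and a constant $\eta_1$. Lemma~\ref{lem:decomp}, Proposition~\ref{prop:index} and \eqref{eq:potential} then give $R_T\le(1+A)\sqrt T+2LAb_0\Gamma\sqrt{(1+\Cpsi^2/\eta_1)T}=\tO(Am\sqrt T)$. This is BCW's bound for that case.

\section{Results under Unknown Reward Function}\label{sec:unknown}
We now let the DM learn $\theta_*$ as well.

\begin{assumption}[Reward regularity]\label{as:reward}
The link $G:\R\to[0,1]$ is increasing, continuously differentiable and $L$-Lipschitz. The parameter $\theta_*$ lies in a compact convex set $\Theta\subset\R^d$, and $\|\theta_*\|_2\le\bar\alpha$. For all $x$, $\omega$ and $\theta\in\Theta$, $\|\phi(x,\omega)\|_2\le\Cphi$ and $G'(\theta^\top\phi(x,\omega))\ge\underline\mu>0$.
\end{assumption}

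\begin{assumption}[Reward noise]\label{as:noise}
For some $\gamma_0>1$, $r_t=y_{a_tt}+\zeta_t\in[0,\gamma_0]$, and $\E[\zeta_t\mid\cF_{t-1},x_t,\omega_{a_tt}]=0$.
\end{assumption}

\subsection{Estimating the Reward Parameter}
Let
\[
\Phi_{t-1}=\eta_0I+\sum_{s=1}^{t-1}\phi_s\phi_s^\top,\qquad g_t(\theta)=\sum_{s=1}^{t-1}\{r_s-G(\theta^\top\phi_s)\}\phi_s-\eta_0\theta.
\]
DOW uses
\begin{equation}\label{eq:ytilde}
\hat\theta_{t-1}\in\argmin_{\theta\in\Theta}\|g_t(\theta)\|_{\Phi_{t-1}^{-1}},\qquad
\tilde y_{at}=G\big(\hat\theta_{t-1}^\top\phi_{at}+\beta_t\|\phi_{at}\|_{\Phi_{t-1}^{-1}}\big),
\end{equation}
where
\[
\beta_t=\frac{2}{\min\{1,\underline\mu\}}\Big(\gamma_0\sqrt{d\log(1+t\Cphi^2/\eta_0)+2\log(3/\delta)}+\sqrt{\eta_0}\,\bar\alpha\Big).
\]

\begin{lemma}[Reward confidence bound]\label{lem:reward}
Suppose Assumptions~\ref{as:reward} and~\ref{as:noise} hold, and fix $t\in[T]$. With probability at least $1-\delta/3$, $\|\hat\theta_{t-1}-\theta_*\|_{\Phi_{t-1}}\le\beta_t$.
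\end{lemma}

\subsection{Estimating Indices}
In period $t$, DOW solves \eqref{eq:rhohat} with $\hat y_{as}=G(\hat\theta_{t-1}^\top\phi_{as})$. On the event of Lemma~\ref{lem:reward}, $|\hat y_{as}-y_{as}|\le L\beta_t\|\phi_{as}\|_{\Phi_{t-1}^{-1}}$. Put
\[
N_{at}=\sum_{s\in\cS_{at}}\|\phi_{as}\|^2_{\Phi_{t-1}^{-1}},\qquad b_{at}=b_0+\frac{L\beta_t\sqrt{N_{at}}}{\kappa\mu_1}.
\]
By Proposition~\ref{prop:index}, for each $t$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\|\hat\theta_{t-1}-\theta_*\|_{\Phi_{t-1}}\le\beta_t\qquad\text{and}\qquad\|\hat\rho_{at}-\rho_a\|_{V_{at}}\le b_{at}\quad\text{for all }a\in[A].
\end{equation}
We allow any $\cF_{t-1}$-measurable radii in \eqref{eq:sigmatilde} such that, for a constant or polylogarithmic $K$,
\begin{equation}\label{eq:radii}
b_{at}\le B_{at}\le Kb_{at}\qquad(a\in[A],\ 2\le t\le T).
\end{equation}

\begin{remark}
BCW define their policy with
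\[
B_{at}=C_2\sqrt{m\log T+\log(AT/\delta)+[d\log t+\log(1/\delta)]N_{at}},
\]
where $C_2$ is a sufficiently large constant depending on $\eta_0,\eta_1$ and the constants in Assumptions~\ref{as:index}--\ref{as:noise}. Up to factors depending on these same quantities, $b_0^2$ equals $m\log T+\log(AT/\delta)$ and, for $t\ge2$, $\beta_t^2$ equals $d\log t+\log(1/\delta)$. So this radius satisfies \eqref{eq:radii} once $C_2$ is large enough. The value of $C_2$ that our proof yields is not the one that theirs yields. When they tune $\eta_0$ and $\eta_1$, they make the dependence explicit and use a radius of order $\sqrt{m+\eta_1}+\sqrt{(d+\eta_0)N_{at}}$, up to logarithms. This is also the order of $b_{at}$.
\end{remark}

The last assumption is needed only to show that the radii are small.

\begin{assumption}[Anti-concentration]\label{as:anti}
There is $M_T\ge1$ with $AM_T=\sqrt{\mathrm{polylog}(T)}$ such that $\Prob(|v^\top\phi_{at}|\le\varepsilon)\le M_T\varepsilon$ for all $a\in[A]$, $t\in[T]$, unit vectors $v$ and $0<\varepsilon\le(2AM_T)^{-1}$.
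\end{assumption}

Let $\nu=16(AM_T\Cphi)^2$, which is polylogarithmic in $T$. Define the normalized inverse design
\[
D_t=\Big(I+\Cphi^{-2}\sum_{s=1}^{t-1}\phi_s\phi_s^\top\Big)^{-1}.
\]
It is $\cF_{t-1}$-measurable, and $I=D_0=D_1\succeq D_2\succeq\cdots$.

\begin{lemma}[Expected inverse design]\label{lem:inverse}
Under Assumptions~\ref{as:reward} and~\ref{as:anti}, $\E D_t\preceq(\nu/t)I$ for all $t\in[T]$.
\end{lemma}

A fresh output is independent of $D_t$, so its expected squared $D_t$-norm is at most $\Cphi^2\nu/t$, whether or not it is later deployed. This resolves the mismatch between queried and deployed outputs. Lemmas~\ref{lem:reward} and~\ref{lem:inverse} are proved in Appendix~\ref{app:reward}.

\subsection{Regret Analysis under Unknown Reward Function}
We can now state the main result. Its second sentence onward is Theorem~2 of BCW.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:index}--\ref{as:anti}, for all $\eta_0,\eta_1>0$, DOW with radii satisfying \eqref{eq:radii} has
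\[
R_T\le\tO\big(f(\eta_0,\eta_1)\sqrt T\big),\qquad f(\eta_0,\eta_1)=A\sqrt{m\,(1+1/\eta_1)(m+d+\eta_0+\eta_1)}.
\]
In particular,
\[
R_T\le\tO\big([d+A(m+\sqrt{md})]\sqrt T\big),
\]
both for constant $\eta_0,\eta_1$ and for
\begin{equation}\label{eq:tuning}
\eta_1\asymp\max\big\{m^{1/2},(dm)^{1/4},d^{1/3}\big\},\qquad
\eta_0\asymp\min\Big\{\frac{d}{A\sqrt m},\Big(\frac{d}{A\sqrt m}\Big)^{2/3}\Big\}.
\end{equation}
Up to a universal factor, \eqref{eq:tuning} minimizes $f$. It also minimizes $f+d\sqrt{1+1/\eta_0}$, which is the order of the bound that BCW optimize.
\end{theorem}

The proof is in Appendix~\ref{app:regret}, where \eqref{eq:explicit} gives the bound with all constants.

\begin{remark}
The bound in terms of $f$ has no separate $d\sqrt T$ term. We do not regard this as a better rate, because taking traces in \eqref{eq:excite} shows that the assumptions force $2d\le\nu$. The proof does not use this fact to absorb any power of $d$ into $\tO$.
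\end{remark}

\section{Conclusion}\label{sec:conclusion}
The regret guarantee for DOW follows from two rank-one recursions. The first gives a self-normalized bound, which controls the reward noise, the moment noise and the random curvature of the index equation. The second bounds the expected inverse design, and through it the widths of the confidence intervals. The proof also shows where the two distributional assumptions enter. Assumption~\ref{as:mass} is used only at $u=\bar\iota$, and Assumption~\ref{as:anti} only to obtain \eqref{eq:excite}. We leave open whether a $\sqrt T$ rate is attainable without them.

\appendix

\section{Proof for Section~\ref{sec:policy}}\label{app:decomp}
\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We drop the subscript $t$ from values and indices. By \eqref{eq:index} and \eqref{eq:indep}, the utility of any non-anticipating policy equals
\begin{equation}\label{eq:amortized}
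\E_t\Big[y_{a_t}-\sum_{a\in\cA_t}(y_a-\sigma_a)^+\Big].
\end{equation}
Keeping only the term $a=a_t$ shows that the optimal utility is at most $\E_t\max_a\min\{y_a,\sigma_a\}$.

Now consider DOW. Number the boxes in its query order, and let $k$ be the last one queried. It did not stop earlier, so $\tilde y_j<\tilde\sigma_k\le\tilde\sigma_j$ for $j<k$. It stopped at $k$, so $\tilde\sigma_j\le\min\{\tilde y_{a_t},\tilde\sigma_k\}$ for $j>k$. Hence, on $\cE$,
\[
\max_a\min\{y_a,\sigma_a\}\le\max_a\min\{\tilde y_a,\tilde\sigma_a\}\le\min\{\tilde y_{a_t},\tilde\sigma_k\}=\tilde y_{a_t}-\sum_{a\in\cA_t}(\tilde y_a-\tilde\sigma_a)^+.
\]
For the equality, note that only the $k$th summand can be positive. If it is, then $a_t=k$, and otherwise $\tilde y_{a_t}\le\tilde\sigma_k$. Apply $\E_t$, subtract \eqref{eq:amortized} for DOW, and use $(y_a-\sigma_a)^+-(\tilde y_a-\tilde\sigma_a)^+\le\tilde\sigma_a-\sigma_a$, which holds on $\cE$.
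\end{proof}

\section{Index Estimation}\label{app:index}
We use two textbook facts. The Sherman--Morrison formula states that, for positive definite $V$,
\begin{equation}\label{eq:sm}
(V+vv^\top)^{-1}=V^{-1}-\frac{V^{-1}vv^\top V^{-1}}{1+v^\top V^{-1}v}.
\end{equation}
Hoeffding's lemma \citep{hoeffding} states that $\E e^X\le e^{c^2/2}$ if $\E X=0$ and $|X|\le c$.

\begin{proof}[Proof of Lemma~\ref{lem:sn}]
Since $\det V_s=(1+w_s)\det V_{s-1}$ and $w/(1+w)\le\log(1+w)$, the sum in (i) is at most $\log(\det V_n/\det V_0)\le\ell$.

For (ii), rescale so that $\gamma=1$. Let
\[
S_s=\sum_{i\le s}v_i\epsilon_i^\top,\qquad Q_s=\tr(S_s^\top V_s^{-1}S_s),\qquad u_s=\frac{S_{s-1}^\top V_{s-1}^{-1}v_s}{1+w_s}.
\]
By \eqref{eq:sm},
\begin{align*}
Q_s-Q_{s-1}&=2(1+w_s)u_s^\top\epsilon_s+w_s\|\epsilon_s\|_2^2-\frac{\|(1+w_s)u_s+w_s\epsilon_s\|_2^2}{1+w_s}\\
&=2u_s^\top\epsilon_s-(1+w_s)\|u_s\|_2^2+\frac{w_s}{1+w_s}\|\epsilon_s\|_2^2.
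\end{align*}
Summing and using (i) gives $Q_n\le2Z+\ell$, where $Z=\sum_{s\le n}(u_s^\top\epsilon_s-\frac12\|u_s\|_2^2)$. The vector $u_s$ is $\cH_s$-measurable and $|u_s^\top\epsilon_s|\le\|u_s\|_2$. Hoeffding's lemma, applied conditionally to each term, gives $\E e^Z\le1$. By Markov's inequality, $Z\le\log(1/\delta')$ with probability at least $1-\delta'$. Finally, $\sqrt{Q_n}$ is the Frobenius norm of $V_n^{-1/2}S_n$, so $|h^\top S_nh'|\le\sqrt{Q_n}\,\|h\|_{V_n}\|h'\|_2$ for all $h,h'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Fix $a$. All sums run over $s\in\cS_{at}$. Define
\[
\xi_s=c_{as}-(y_{as}-\sigma_{as})^+,\qquad \chi_s=\one\{y_{as}>\Lambda(\bar\iota)\},\qquad q_s=\E_s\chi_s.
\]
Then $|\xi_s|\le2$, and $q_s\ge\kappa$ by Assumption~\ref{as:mass}. Let $\cH_s$ be generated by $\cF_{s-1}$, $x_s$ and $\one\{a\in\cA_s\}$. By \eqref{eq:index} and \eqref{eq:indep}, $\xi_s$ and $\chi_s-q_s$ have mean zero given $\cH_s$. Apply Lemma~\ref{lem:sn}(ii) to periods $0,\dots,t-1$ with $v_s=\one\{a\in\cA_s\}\psi_s$ and $\delta'=\delta/(3A)$. Do so once with $\epsilon_s=\one\{a\in\cA_s\}\xi_s$ and once with $\epsilon_s=(\chi_s-q_s)v_s$. With probability at least $1-2\delta/(3A)$, for all $h\in\R^m$,
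\begin{equation}\label{eq:noise}
\Big|\sum\xi_s\,h^\top\psi_s\Big|\le2\Gamma\|h\|_{V_{at}},\qquad
\Big|\sum(\chi_s-q_s)(h^\top\psi_s)^2\Big|\le\Cpsi\Gamma\|h\|_{V_{at}}\|h\|_2.
\end{equation}

The rest of the argument is deterministic. Let $h=\hat\rho_{at}-\rho_a$, $z_s=h^\top\psi_s$ and $\hat\sigma_s=\Lambda(\hat\rho_{at}^\top\psi_s)$. The key inequality is
\begin{equation}\label{eq:key}
z_s\big[(y_{as}-\sigma_{as})^+-(y_{as}-\hat\sigma_s)^+\big]\ge\mu_1\chi_sz_s^2.
\end{equation}
Its left side is always nonnegative, because $\Lambda$ is increasing. If $\chi_s=1$, then $y_{as}$ exceeds both $\sigma_{as}$ and $\hat\sigma_s$. The bracket then equals $\hat\sigma_s-\sigma_{as}$, and \eqref{eq:key} follows from the mean value theorem and the convexity of $\cB$.

The objective in \eqref{eq:rhohat} is continuously differentiable, and its derivative at $\hat\rho_{at}$ in the feasible direction $-h$ is nonnegative. Since $z\mapsto z^+$ is $1$-Lipschitz, \eqref{eq:key} gives
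\[
0\ge\sum z_s\big[c_{as}-(\hat y_{as}-\hat\sigma_s)^+\big]\ge\sum\xi_sz_s+\mu_1\sum\chi_sz_s^2-\sum|z_s|\,|\hat y_{as}-y_{as}|.
\]
Substitute $\chi_s\ge\kappa+(\chi_s-q_s)$. Then use \eqref{eq:noise} with $\|h\|_2\le d_\cB$, and the Cauchy--Schwarz inequality with $\sum z_s^2\le\|h\|_{V_{at}}^2$:
\[
\kappa\mu_1\sum z_s^2\le\Big[(2+\mu_1\Cpsi d_\cB)\Gamma+\Big(\sum(\hat y_{as}-y_{as})^2\Big)^{1/2}\Big]\|h\|_{V_{at}}.
\]
We have $\|h\|_{V_{at}}^2=\sum z_s^2+\eta_1\|h\|_2^2\le\sum z_s^2+\sqrt{\eta_1}\,d_\cB\|h\|_{V_{at}}$. Inserting the last display and dividing by $\|h\|_{V_{at}}$ proves the bound for box $a$. A union bound over $a$ finishes the proof.
\end{proof}

\section{Reward Estimation and the Inverse Design}\label{app:reward}
\begin{proof}[Proof of Lemma~\ref{lem:reward}]
Let $h=\hat\theta_{t-1}-\theta_*$. By the mean value theorem on the convex set $\Theta$, and then by the minimality of $\hat\theta_{t-1}$,
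\[
\min\{1,\underline\mu\}\|h\|_{\Phi_{t-1}}^2\le h^\top\{g_t(\theta_*)-g_t(\hat\theta_{t-1})\}\le2\|h\|_{\Phi_{t-1}}\|g_t(\theta_*)\|_{\Phi_{t-1}^{-1}}.
\]
Moreover, $\|g_t(\theta_*)\|_{\Phi_{t-1}^{-1}}\le\|\sum_{s=1}^{t-1}\zeta_s\phi_s\|_{\Phi_{t-1}^{-1}}+\sqrt{\eta_0}\,\bar\alpha$. Apply Lemma~\ref{lem:sn}(ii) with $v_s=\phi_s$, $\epsilon_s=\zeta_s$, $\gamma=\gamma_0$, $\delta'=\delta/3$, and $\cH_s$ generated by $(\cF_{s-1},x_s,\omega_{a_ss})$. It bounds the norm of the sum by $\gamma_0\sqrt{d\log(1+t\Cphi^2/\eta_0)+2\log(3/\delta)}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Fix a unit vector $v$ and let $\varepsilon=(2AM_T)^{-1}$. Each $\phi_{at}$ is independent of $\cF_{t-1}$. By Assumption~\ref{as:anti} and a union bound, $\min_a|v^\top\phi_{at}|>\varepsilon$ with probability at least $1/2$ given $\cF_{t-1}$. Whichever box is deployed, the vector $e_t=\phi_t/\Cphi$ therefore satisfies
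\begin{equation}\label{eq:excite}
\E[e_te_t^\top\mid\cF_{t-1}]\succeq\frac{\varepsilon^2}{2\Cphi^2}\,I=\frac2\nu\,I.
\end{equation}
As $\|e_t\|_2\le1$, this gives $\nu\ge2$, which settles $t=1$.

Since $e_t^\top D_te_t\le1$, formula \eqref{eq:sm} gives $D_{t+1}\preceq D_t-\frac12D_te_te_t^\top D_t$. Take expectations, using \eqref{eq:excite} and $\E[D_t^2]-(\E D_t)^2=\E[(D_t-\E D_t)^2]\succeq0$:
\[
\E D_{t+1}\preceq\E D_t-\frac1\nu\E[D_t^2]\preceq\E D_t-\frac1\nu(\E D_t)^2.
\]
By induction, each eigenvalue of $\E D_t$ is $\nu u$ for some $u\in[0,1/t]$. The corresponding eigenvalue of the right side is $\nu(u-u^2)\le\nu u/(1+u)\le\nu/(t+1)$.
\end{proof}

\section{Regret under Unknown Reward Function}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cE_t\in\cF_{t-1}$ be the event that \eqref{eq:conf} holds and $\tr D_t\le1/2$. The event $\cE_1$ is empty, so \eqref{eq:radii} applies on every $\cE_t$. By Lemma~\ref{lem:inverse} and Markov's inequality,
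\begin{equation}\label{eq:bad}
\sum_{t=1}^T\Prob(\cE_t^c)\le\sum_{t=1}^T\big(\delta+\min\{1,2d\nu/t\}\big)\le\sum_{t=1}^T\big(\delta+\sqrt{2d\nu/t}\big)\le(1+\sqrt{8d\nu})\sqrt T.
\end{equation}
On $\cE_t$, the bounds \eqref{eq:conf} and the Cauchy--Schwarz inequality show that the scores and the indices are optimistic. Lemma~\ref{lem:decomp} and the Lipschitz property of the links then give
\begin{equation}\label{eq:period}
\Delta_t\le2L\,\E_t\Big[\beta_T\|\phi_t\|_{\Phi_{t-1}^{-1}}+K\sum_{a\in\cA_t}b_{at}\|\psi_t\|_{V_{at}^{-1}}\Big]\qquad\text{on }\cE_t.
\end{equation}

Both terms are controlled by the random variables $Y_a=2\Cphi^{-2}\sum_{s=0}^T\|\phi_{as}\|_{D_s}^2$. Since $\phi_{as}$ is independent of $D_s$, Lemma~\ref{lem:inverse} gives
\[
\E Y_a\le\bar Y:=2+2\nu(1+\log T).
\]
On $\cE_t$ we have $I\preceq D_t^{-1}/2$, so for all $s\le t$,
\[
\Phi_{t-1}\succeq\Cphi^2(D_t^{-1}-I)\succeq\tfrac12\Cphi^2D_t^{-1}\succeq\tfrac12\Cphi^2D_s^{-1}.
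\]
Inverting this inequality shows that
\[
N_{at}\le Y_a\ \text{ on }\cE_t,\qquad\text{and}\qquad\sum_{t=1}^T\one\{\cE_t\}\|\phi_t\|^2_{\Phi_{t-1}^{-1}}\le\sum_{a=1}^AY_a.
\]

Multiply \eqref{eq:period} by $\one\{\cE_t\}$, sum over $t$ and take expectations. Use the Cauchy--Schwarz inequality for the first term, \eqref{eq:potential} for the second, and Jensen's inequality for the square roots involving $Y_a$. On $\cE_t^c$, use $\Delta_t\le1+A$ and \eqref{eq:bad}. This yields
\begin{equation}\label{eq:explicit}
\frac{R_T}{\sqrt T}\le(1+A)(1+\sqrt{8d\nu})+2L\beta_T\sqrt{A\bar Y}+2LKA\,\Gamma\sqrt{1+\frac{\Cpsi^2}{\eta_1}}\,\Big(b_0+\frac{L\beta_T\sqrt{\bar Y}}{\kappa\mu_1}\Big).
\end{equation}
Here $\nu$, $\bar Y$ and $K$ are $\tO(1)$, while $\Gamma=\tO(\sqrt m)$, $b_0=\tO(\sqrt{m+\eta_1})$ and $\beta_T=\tO(\sqrt{d+\eta_0})$. Each of the three terms is thus $\tO(f(\eta_0,\eta_1))$.

It remains to evaluate $f$. Let $f_*=A\sqrt{m(m+d)}\asymp A(m+\sqrt{md})$. We always have $f\ge f_*$, and $f=O(f_*)$ for constant $\eta_0,\eta_1$. Up to universal factors, the values \eqref{eq:tuning} satisfy
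\[
1\le\eta_1\le m+d,\qquad\eta_0\le d,\qquad1/\eta_0\le1+A\sqrt m/d.
\]
The first two relations give $f\asymp f_*$. The third gives $d\sqrt{1+1/\eta_0}=O(d+A\sqrt{md})$, so $f+d\sqrt{1+1/\eta_0}$ also attains the order of its lower bound $f_*+d$.
\end{proof}

\end{document}
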